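# LOWER BOUNDS ON THE BARRIER PARAMETER OF SYMMETRIC AND HOMOGENEOUS CONIC APPROXIMATIONS OF A FIXED SEMIALGEBRAIC CONVEX BODY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We exhibit an explicit semialgebraic convex body, the quartic moment body of the 14-dimensional cube, which is expensive to approximate in the standard conic formats. Every extended formulation within Hausdorff distance $\epsilon$ of this body has barrier parameter at least $c\,\epsilon^{-c}$ if it uses a symmetric cone, and at least $c\sqrt{\ln(1/\epsilon)}$ if it uses a homogeneous cone. Here $c>0$ is an absolute constant, which we do not compute. The dimension of the cone and the magnitude of the data are unrestricted. The first bound persists when exponential cones are added, and the second when arbitrary univariate convex functions, convex trace functions and quantum relative entropy are added. We also obtain a power lower bound for semidefinite approximations of the separable states on $\mathbf C^{15}\otimes\mathbf C^{15}$, and explicit polytopes of fixed dimension whose semidefinite extension complexity grows as a power of the number of vertices.

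**Key words.** convex optimization, self-concordant barriers, symmetric cones, homogeneous cones, extended formulations, sums of squares

**AMS subject classifications.** 90C25, 90C22, 90C51, 52A27, 14P10

## 1. Introduction

To minimize linear functions over a convex set $Q$ by a primal-dual interior-point method, one first needs a *formulation*

$$Q=\{x:\ \exists v,\ Ax+Bv+b\in\mathcal D\},\tag{1.1}$$

where $\mathcal D$ is a closed convex set with a convenient $\vartheta$-self-concordant barrier. The standard bound on the number of iterations is then proportional to $\sqrt\vartheta\,\ln(1/\epsilon)$ [21]. The richest theory is available when $\mathcal D$ is a symmetric, or self-scaled, cone [22]. This covers linear, conic quadratic and semidefinite programming.

Nemirovski and Tunçel [20] showed that much of the primal-dual machinery needs only a barrier whose Legendre transform is known. Their examples are the constraints of geometric programming and entropy optimization, epigraphs of other univariate convex functions, and the matrix domain $\{(S,U):S\succeq UU^T\}$. The last of these is a section of a homogeneous cone, and its barrier parameter does not depend on the number of columns of $U$. It is natural to ask how far such building blocks reach.

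For semidefinite constraints, Nemirovski [19] asked whether every convex semialgebraic set has an exact formulation. Helton and Nie [13] gave sufficient conditions in terms of curvature, and Scheiderer [24] showed that the general answer is negative. Fawzi [7] did the same for separable quantum states.

For algorithms, these negative results leave two possibilities open. First, accuracy $\epsilon$ is enough, and a set with no exact formulation may have approximate ones of size polynomial in $\ln(1/\epsilon)$. This happens for the Lorentz cone in linear programming [1] and for the exponential cone in semidefinite programming [8]. Second, the iteration bound depends on $\vartheta$, which can stay bounded while the dimension of $\mathcal D$ grows.

Our purpose is to rule out both possibilities on one explicit set. Let $\mu(x)\in\mathbf R^{3059}$ be the vector of monomials of degrees 1 to 4 in $x\in\mathbf R^{14}$, and let

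$$\mathcal B=\operatorname{conv}\{\mu(x):x\in[0,1]^{14}\}.\tag{1.2}$$

> **Main result** (Theorem 5.2). There is an absolute constant $c>0$ with the following property. Let a set (1.1) be within Hausdorff distance $\epsilon\le1/2$ of $\mathcal B$. If $\mathcal D$ is a symmetric cone, its barrier parameter is at least $c\,\epsilon^{-c}$. If $\mathcal D$ is a homogeneous cone, its barrier parameter is at least $c\sqrt{\ln(1/\epsilon)}$.

A grid gives a linear formulation of size $O(\epsilon^{-14})$. Thus, on $\mathcal B$, semidefinite programming can improve on plain discretization only in the exponent. By contrast, $\mathcal B$ itself has a self-concordant barrier whose parameter is an absolute constant [21]. We also extend the second bound to all the building blocks listed above, so that no finite combination of them represents $\mathcal B$ exactly.

The earlier strong lower bounds known to us are of two kinds. The bounds of Lee, Raghavendra and Steurer [16], and the recent exponential bounds of [27], concern families of growing dimension. In fixed dimension, power bounds were obtained for polygons by counting or by genericity [2, 11], and these arguments do not apply to a prescribed semialgebraic set.

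Our proof uses several known ideas. Formulations are converted into factorizations as in [26, 10], and rescaled in the spirit of [2]. As in [24], the obstruction comes from translates of a nonnegative form that is not a sum of squares. Square roots and the entropy of matrix factors appear in [16]. That averaging makes kernels with bounded Hilbert space factorizations regular is an idea of V. Lafforgue [14, 15]. We combine such averaging with a concave potential on the cone, which selects a length scale at which square roots of the factors are nearly constant. This replaces the generic smoothness of semialgebraic maps on which [24] relies.

Section 2 collects facts on homogeneous cones. Section 3 develops three tools, and Section 4 combines them into a lower bound for factorizations. Section 5 derives the results on formulations. Section 6 treats the other building blocks and discusses the limits of the results.

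## 2. Preliminaries on homogeneous cones

**2.1. Notation.** A *cone* $K$ is closed, convex and pointed, and has nonempty interior in a finite-dimensional Euclidean space $E$. Its dual is $K^*$. The inner product serves only to identify $E$ with its dual, and we choose it as convenient. A cone is *homogeneous* if its linear automorphisms act transitively on its interior, and *symmetric* if it is also self-dual for some inner product.

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for Euclidean and Hilbert–Schmidt norms. A kernel $\Gamma(u,u')$ on a set is *positive semidefinite* if $\Gamma(u,u')=\langle f(u),f(u')\rangle$ for some map $f$ into a real Hilbert space.

**2.2. Basic properties.** We use the following standard facts.

**HC.I.** [Rank] A homogeneous cone $K$ has a *rank* $r$, which equals the least parameter of a self-concordant barrier for $K$. The minimum is attained by a logarithmically homogeneous barrier. The dual cone is homogeneous of the same rank, and ranks add under direct products. A Siegel cone over $K$, formed with a quadratic map that is equivariant under a transitive group, is homogeneous of rank $r+1$. Finally, fix $e\in\operatorname{int}K^*$. For each $s\in\operatorname{int}K^*$ there is an automorphism $T$ of $K$, continuous in $s$, with $T^*e=s$. See [25, 12].

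**HC.II.** [Local norms] Let $F$ be an $r$-logarithmically homogeneous self-concordant barrier for $K$, let $\bar z\in\operatorname{int}K$, and let $\ell=-F'(\bar z)$. Then $\ell\in K^*$ and $\langle\bar z,\ell\rangle=r$. The norm defined by $F''(\bar z)$ and its dual norm satisfy

$$\|z\|_{\bar z}\le\langle z,\ell\rangle\quad(z\in K),\qquad \|s\|^*_{\bar z}\le\langle\bar z,s\rangle\quad(s\in K^*).$$

See [21], or (1.12), (1.17) and (1.18) in [23].

**HC.III.** [Triangular factors] With a homogeneous cone of rank $r$ one can associate a Euclidean space $\mathcal T$ which is an associative algebra. Its unit is a sum $1=e_1+\dots+e_r$ of orthogonal idempotents. The space $\mathcal T$ is the orthogonal sum of the subspaces $e_i\mathcal Te_j$, which vanish for $i<j$ and equal $\mathbf Re_i$ for $i=j$. There are a symmetric bilinear map $[\cdot,\cdot]:\mathcal T\times\mathcal T\to E$ and a map $M\mapsto M^\circ\in K^*$ such that

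$$K=\{[L,L]:L\in\mathcal T\},\qquad\langle[L,L],M^\circ\rangle=\|ML\|^2.$$

Every $z\in\operatorname{int}K$ equals $[L,L]$ for a unique $L$ with positive diagonal. This *Cholesky factor* is invertible, and it is a continuous semialgebraic function of $z$.

Here $\mathcal T$ is the lower triangular part of Vinberg's $T$-algebra, with $[L,L]=LL^*$ and $M^\circ=M^*M$. See [25, 5].

**HC.IV.** [Spectral decomposition] A symmetric cone of rank $r$ is the cone of squares of a Euclidean Jordan algebra with unit $e$ and inner product $\operatorname{tr}(z\circ z')$. Every $z\in K$ can be written as $\sum_{i=1}^r\lambda_ic_i$, where $\lambda_i\ge0$ and the $c_i\in K$ are orthogonal idempotents of trace 1 with sum $e$. See [6].

## 3. Roots, averages and kernels

**3.1. The setup.** Let $p$ be a nonnegative form of degree $2m\ge2$ on $\mathbf R^k$, and put $n=4m+2$. We consider

$$x=(a,\xi)\in X=[0,1]^k\times[0,1]^n,\qquad y=(b,P)\in Y=[-1,n+2]^k\times[0,1]^{k\times n},$$

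and the nonnegative function

$$S(x,y)=p(a+P\xi-b).\tag{3.1}$$

Integrals over $P$ are always taken over $[0,1]^{k\times n}$. We want to know how well $S$ can be approximated by functions $\langle z(x),s(y)\rangle$ with $z(x)\in K$ and $s(y)\in K^*$.

**3.2. Square roots and a potential.** The first lemma says that when two points of a cone have distant square roots, averaging them increases a bounded potential.

**Lemma 3.1.** *Let $K$ be homogeneous of rank $r$, and let $0<\delta<1$. Put $\Lambda=4(1+\ln r)$ if $K$ is symmetric, and $\Lambda=64r^2/\delta$ otherwise. There exist $e\in\operatorname{int}K^*$, a Euclidean space $\mathcal T$, a symmetric bilinear map $[\cdot,\cdot]:\mathcal T\times\mathcal T\to E$ and a Borel map $z\mapsto\sqrt z$ from $K$ to $\mathcal T$ such that*

$$[L,L]\in K,\qquad\langle[L,L],e\rangle=\|L\|^2,\qquad[\sqrt z,\sqrt z]=z.$$

*Moreover, on $K_1=\{z\in K:\langle z,e\rangle\le1\}$ there is a concave Borel function $H$ with $H(0)=0$, $0\le H\le\Lambda$, and*

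$$\|\sqrt z-\sqrt{z'}\|^2\le\delta+H\Big(\frac{z+z'}2\Big)-\frac{H(z)+H(z')}2\qquad(z,z'\in K_1).\tag{3.2}$$

*Proof. Symmetric cones.* Take $\mathcal T=E$, the Jordan product, the Jordan unit and the usual square root. Let $H(z)=-4\sum_i\lambda_i\ln\lambda_i$. This function is continuous, and $0\le H\le4(1+\ln r)$ on $K_1$.

Let $z=\sum\lambda_ic_i$ and $w=\sum\nu_jd_j$ be interior points. The numbers $\langle c_i,d_j\rangle$ form a doubly stochastic matrix. Sum the scalar inequalities

$$\lambda_i\ln(\lambda_i/\nu_j)-\lambda_i+\nu_j\ge(\sqrt{\lambda_i}-\sqrt{\nu_j})^2$$

with these weights. This gives

$$\langle z,\ln z-\ln w\rangle-\operatorname{tr}(z-w)\ge\|\sqrt z-\sqrt w\|^2.$$

Take $w=(z+z')/2$ and add the same inequality for $z'$. We obtain

$$H(w)-\tfrac12\big(H(z)+H(z')\big)\ge2\|\sqrt z-\sqrt w\|^2+2\|\sqrt{z'}-\sqrt w\|^2\ge\|\sqrt z-\sqrt{z'}\|^2.$$

By continuity this holds on all of $K_1$. It proves both concavity and (3.2).

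*Homogeneous cones.* Use HC.III with $e=1^\circ$. For interior $z$, let $\sqrt z$ be the Cholesky factor. Put $f_j=e_{j+1}+\dots+e_r$ and

$$\pi_j(z)=\inf\{\langle z,M^\circ\rangle:\ M\in\mathcal T,\ Mf_j=f_j\},\qquad j=0,\dots,r.$$

Each $\pi_j$ is concave and nonnegative on $K$.

Let $z$ be interior and $L=\sqrt z$. By triangularity $Lf_j=f_jLf_j$, so $MLf_j=Lf_j$ for every admissible $M$. The choice $M=Lf_jL^{-1}$ is admissible and gives $ML=Lf_j$. Hence

$$\pi_j(z)=\|Lf_j\|^2\le\langle z,e\rangle.$$

For $j\ge1$, write the $j$th column as $l=Le_j=\beta e_j+d$, where $\beta>0$ and $d=f_jd$. Then $\|l\|^2=\pi_{j-1}(z)-\pi_j(z)$. Every admissible $M$ satisfies

$$\|ML\|^2\ge\pi_j(z)+\|d+\beta Me_j\|^2.$$

Add the same inequality for a second interior point $z'$. By the Cauchy–Schwarz inequality,

$$\pi_j(z+z')\ge\pi_j(z)+\pi_j(z')+G_j,\qquad G_j=\frac{\|\beta'd-\beta d'\|^2}{\beta^2+\beta'^2}=\frac{\|\beta'l-\beta l'\|^2}{\beta^2+\beta'^2}.\tag{3.3}$$

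Suppose, by symmetry, that $t=\beta/\beta'\le1$. Then $\|l-tl'\|^2\le2G_j$ and

$$\|l-l'\|\le\|l-tl'\|+(1-t)\|l'\|\le2\|l-tl'\|+\big|\|l\|-\|l'\|\big|.$$

Thus $\|l-l'\|^2\le16G_j+2\big|\|l\|^2-\|l'\|^2\big|$. Put $\Delta_j=\pi_j(z)-\pi_j(z')$ and $G_0=0$, and note that $G_r=\Delta_r=0$. Summing over the columns gives

$$\|L-L'\|^2\le\sum_{j=0}^{r-1}\big(16G_j+4|\Delta_j|\big)\le\delta+\sum_{j=0}^{r-1}\Big(16G_j+\frac{4r}\delta\Delta_j^2\Big).\tag{3.4}$$

Now let $\psi(t)=3t-t^2$ and

$$H(z)=\frac{32r}\delta\sum_{j=0}^{r-1}\psi(\pi_j(z)).$$

On $[0,1]$ we have $\psi'\ge1$ and $0\le\psi\le2$. So $H$ is concave and $0\le H\le64r^2/\delta$ on $K_1$. By (3.3), the value of $\psi\circ\pi_j$ at $(z+z')/2$ exceeds the mean of its values at $z,z'$ by at least $G_j/2+\Delta_j^2/4$. With (3.4), this proves (3.2) for interior points.

For general $z$, fix $z_0\in K_1\cap\operatorname{int}K$ and put $z_t=(1-t)z+tz_0$. The function $t\mapsto\sqrt{z_t}$ is bounded and semialgebraic, so it has a limit as $t\downarrow0$. Call this limit $\sqrt z$. The resulting map is a pointwise limit of continuous maps, hence Borel. Interchanging infima shows that $\pi_j(z+tz_0)\downarrow\pi_j(z)$, and therefore $\pi_j(z_t)\to\pi_j(z)$. So (3.2) passes to the limit. ∎

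**3.3. Averaging.** Let $w(a,\xi)$ and $s(b,P)$ be bounded Borel functions with values in $\mathbf R^N$. Assume that they have bounded supports, and that $w$ vanishes unless $\xi\in[0,1]^n$. Define

$$\mathcal A[w](u)=\iiint\langle w(a,\xi),\,s(a+P\xi-u,P)\rangle\,da\,d\xi\,dP,\qquad u\in\mathbf R^k.\tag{3.5}$$

The next estimate is the reason for the extra variables $\xi$. It does not depend on $N$.

**Lemma 3.2.** *The function $\mathcal A[w]$ is of class $C^{2m+1}$. Its partial derivatives of order $2m+1$ are bounded by $(2\pi)^{2m+1}\|w\|_{L^2}\|s\|_{L^2}$.*

*Proof.* Let $s_P=s(\cdot,P)$ and $g_P(b)=\int w(b-P\xi,\xi)\,d\xi$. Then $\|g_P\|_{L^2}\le\|w\|_{L^2}$, and the Fourier transforms satisfy $\widehat{g_P}(\omega)=\widehat w(\omega,P^T\omega)$. By Parseval's identity,

$$\mathcal A[w](u)=\iint\big\langle\widehat w(\omega,P^T\omega),\widehat{s_P}(\omega)\big\rangle\,e^{2\pi i\omega^Tu}\,d\omega\,dP,$$

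and this integral converges absolutely.

Fix $\omega\ne0$ and let $P$ be uniformly distributed. The $n$ coordinates of $P^T\omega$ are independent, and each has density at most $1/|\omega|$. Therefore

$$\iint|\omega|^n\|\widehat w(\omega,P^T\omega)\|^2\,dP\,d\omega\le\iint\|\widehat w(\omega,\zeta)\|^2\,d\zeta\,d\omega=\|w\|_{L^2}^2.$$

Since $n/2=2m+1$, the Cauchy–Schwarz inequality gives

$$\iint|\omega|^{2m+1}\|\widehat w(\omega,P^T\omega)\|\,\|\widehat{s_P}(\omega)\|\,d\omega\,dP\le\|w\|_{L^2}\|s\|_{L^2}.$$

We may now differentiate $2m+1$ times under the integral sign. ∎

**3.4. Kernels and sums of squares.**

**Lemma 3.3.** *Let $\Gamma$ be a positive semidefinite kernel on $\mathbf R^k$ with $\Gamma(u,u)=p(u)$. Assume that for every $h$, the function $u\mapsto\Gamma(u,u+h)-p(u)$ is a polynomial of degree less than $2m$. Then $p$ is a sum of squares.*

*Proof.* Write $\Gamma(u,u')=\langle f(u),f(u')\rangle$ and fix $v$. The function

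$$\varphi(t)=\Gamma\big((t+1)v,(t-1)v\big)$$

is a polynomial of degree at most $2m$, in which $t^{2m}$ has coefficient $p(v)$. By the Cauchy–Schwarz inequality, $|\varphi(t)|\le p(v)|t^2-1|^m$. Hence $\varphi(t)=p(v)(t^2-1)^m$.

At $t=0$ we get $\Gamma(v,-v)=(-1)^mp(v)$. Since $\|f(\pm v)\|^2=p(v)$, this means that $f(-v)=(-1)^mf(v)$.

The function $G(v,v')=\Gamma(v+v',v-v')$ is a polynomial of degree at most $2m$ in $v$ for each $v'$. We have just shown that $G(v,v')=(-1)^mG(v',v)$, so the same is true with the variables exchanged. By interpolation, $G$ and $\Gamma$ are polynomials.

Thus $\Gamma(u,u')=\chi(u)^TZ\chi(u')$, where $\chi$ is a vector of distinct monomials. The vectors $\chi(u)$ span the whole space, so $Z$ is symmetric and positive semidefinite. Therefore $p=\chi^TZ\chi$ is a sum of squares. ∎

**Corollary 3.4.** *If $p$ is not a sum of squares, there are a finite set $U\subset\mathbf R^k$ and $\delta_0>0$ such that no positive semidefinite kernel $\Gamma$ on $U$ has both of the following properties:*

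(a) *$|\Gamma(u,u)-p(u)|\le\delta_0$ for $u\in U$;*

(b) *for each $h\in U-U$ there is a polynomial $q_h$ of degree less than $2m$ such that $|\Gamma(u,u+h)-p(u)-q_h(u)|\le\delta_0$ whenever $u,u+h\in U$.*

*Proof.* Otherwise, choose such a kernel for each finite $U$ and each $\delta_0\in(0,1]$, and extend it by zero. These kernels form a net that is bounded pointwise by $\sqrt{(p(u)+1)(p(u')+1)}$. By Tychonoff's theorem, the net has a cluster point $\Gamma$ as $U$ grows and $\delta_0\to0$. This kernel is positive semidefinite and has diagonal $p$.

On any finite set, the restrictions of the polynomials of degree less than $2m$ form a closed subspace. So $\Gamma(u,u+h)-p(u)$ agrees with such a polynomial on every finite set, and hence is such a polynomial. This contradicts Lemma 3.3. ∎

## 4. How to find a good scale

**Theorem 4.1.** *Let $p$ be a nonnegative form that is not a sum of squares. There is a constant $C(p)$ with the following property. Let $K$ be a homogeneous cone of rank $r$, and let $0<\epsilon\le1$. Suppose that Borel maps $z:X\to K$ and $s:Y\to K^*$ take finitely many values and satisfy*

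$$|\langle z(x),s(y)\rangle-S(x,y)|\le\epsilon\qquad(x\in X,\ y\in Y).\tag{4.1}$$

*Then $\ln(1/\epsilon)\le C(p)\,r^2$. If $K$ is symmetric, then $\ln(1/\epsilon)\le C(p)(1+\ln r)$.*

*Remark* 4.1. If $p$ is a sum of squares, then $S$ factors exactly through a semidefinite cone whose order depends only on $k$ and $m$. So the hypothesis on $p$ is necessary.

The proof occupies the rest of this section. We shall build the kernel that Corollary 3.4 forbids.

**4.1. Parameters.** Take $U$ and $\delta_0$ from Corollary 3.4. Put $V=U-U$, and let $R\ge1$ bound the maximum norms of all points of $U\cup V$. The constants in $O(\cdot)$ below depend only on $p$ and $U$.

We use four parameters: $\delta\in(0,1)$, a number $q\ge2R\,\#V$, an integer $J\ge1$, and $\sigma\le1/3$ with $1/\sigma$ an integer. Take the objects of Lemma 3.1 for this $\delta$, and put

$$\theta_j=\sigma q^{\,j-J-1}\quad(1\le j\le J),\qquad\eta=\delta+\frac\Lambda J+\frac1q+r\sigma+\frac\epsilon{\theta_1^{2m}}.$$

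We will prove that

$$\epsilon\le\sigma^{2m}\quad\Longrightarrow\quad\delta_0\le O(\eta).\tag{4.2}$$

Assume $\epsilon\le\sigma^{2m}$, and extend $z$ and $s$ by zero. If $x\in X$ and $|u|\le1$, then $(a+P\xi-u,P)\in Y$. Hence (4.1) gives

$$|\mathcal A[z](u)-p(u)|\le\epsilon\qquad(|u|\le1).\tag{4.3}$$

**4.2. One global norm and many local scalings.** Let $F$ be an $r$-logarithmically homogeneous self-concordant barrier for $K$. Translate the convex hull of $z(X)$ by a small vector of $\operatorname{int}K$, and let $\bar z$ minimize $F$ on the translated set. The optimality condition and HC.II give

$$\langle z(x),\ell\rangle\le r,\qquad\|s(y)\|^*_{\bar z}\le\langle\bar z,s(y)\rangle=O(1)\tag{4.4}$$

for all $x,y$. We apply Lemma 3.2 with this pair of dual Euclidean norms.

Next, partition $[0,1]^k$ into $\sigma^{-k}$ cubes $I$ of side $\sigma$, with centres $c_I$. For a small $\iota>0$, define

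$$s_I(\xi)=\iota e+\sigma^{-k-2m}\iint_{|b-P\xi-c_I|\le4\sigma}s(b,P)\,db\,dP\ \in\ \operatorname{int}K^*.\tag{4.5}$$

For $a\in I$ we have $|a+P\xi-b|\le5\sigma$ on the domain of integration. By (4.1) and the homogeneity of $p$, it follows that $\langle z(a,\xi),s_I(\xi)\rangle\le C_1$ for a constant $C_1=O(1)$.

Use HC.I to choose automorphisms $T_I(\xi)$ with $T_I(\xi)^*e=s_I(\xi)/C_1$. Then

$$T_I(\xi)z(a,\xi)\in K_1\quad(a\in I),\qquad\big\langle T_I(\xi)^{-1}[L,L],s_I(\xi)\big\rangle=C_1\|L\|^2\quad(L\in\mathcal T).\tag{4.6}$$

**4.3. Choosing the scale.** For $g\in\mathbf R^k$, let $\mathcal M_g$ be the averaging operator

$$(\mathcal M_gw)(a,\xi)=\tfrac12\big(w(a,\xi)+w(a+g,\xi)\big).$$

These operators commute. Define

$$z_0^I(a,\xi)=\mathbf 1_I(a)\,z(a,\xi),\qquad z_j^I=\Big(\prod_{h\in V}\mathcal M_{\theta_jh}\Big)z_{j-1}^I.$$

The function $z_j^I$ is an average of translates of $z_0^I$ in the variable $a$. The shifts have length at most $2R\,\#V\,\theta_j\le\sigma$. So $z_j^I$ vanishes unless $|a-c_I|\le3\sigma/2$. Since $\xi$ is not shifted, $T_I(\xi)z_j^I(a,\xi)\in K_1$. Consequently,

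$$\mathcal H_j=\sum_I\iint H\big(T_I(\xi)z_j^I(a,\xi)\big)\,da\,d\xi\ \in\ [0,3^k\Lambda].$$

Choose $j$ with $\mathcal H_j-\mathcal H_{j-1}\le3^k\Lambda/J$, and put

$$\theta=\theta_j,\qquad\tilde z=\sum_Iz^I_{j-1},\qquad L_I(a,\xi)=\sqrt{T_I(\xi)z^I_{j-1}(a,\xi)}.$$

By concavity, no operator $\mathcal M_g$ decreases the integral of $H$. In passing from $j-1$ to $j$, any one of the operators $\mathcal M_{\theta h}$ may be applied first. The increase caused by that operator is therefore at most $3^k\Lambda/J$.

Now integrate (3.2) over the set where $L_I(a,\xi)$ or $L_I(a+\theta h,\xi)$ is nonzero. This set has measure at most $2(3\sigma)^k$. Summing over $I$ gives

$$\sum_I\iint\|L_I(a,\xi)-L_I(a+\theta h,\xi)\|^2\,da\,d\xi\le3^k\Big(2\delta+\frac\Lambda J\Big)\qquad(h\in V).\tag{4.7}$$

**4.4. The kernel.** Define

$$\Gamma(u,u')=\sum_I\iiint\Big\langle T_I(\xi)^{-1}\big[L_I(b-P\xi+u,\xi),\,L_I(b-P\xi+u',\xi)\big],\ s(b,P)\Big\rangle\,db\,d\xi\,dP.$$

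This kernel is positive semidefinite, because $\langle T^{-1}[L,L],s\rangle\ge0$ for every $L\in\mathcal T$, every automorphism $T$ and every $s\in K^*$. The substitution $a=b-P\xi+u$ gives

$$\Gamma(u,u+g)=\mathcal A[w_g](u),\qquad w_g(a,\xi)=\sum_IT_I(\xi)^{-1}[L_I(a,\xi),L_I(a+g,\xi)].$$

We need three estimates.

*The diagonal.* We have $w_0=\tilde z$. This is an average of translates of $z$ by vectors of length at most $2R\,\#V\,\theta/q$. Replacing $z(a,\xi)$ by $z(a+g,\xi)$ replaces $\mathcal A[z](u)$ by $\mathcal A[z](u+g)$. So (4.3) yields

$$\Gamma(u,u)=p(u)+O\Big(\epsilon+\frac\theta q\,(|u|+\theta)^{2m-1}\Big)\qquad(|u|\le2\sigma).\tag{4.8}$$

*Smoothness.* Both vectors

$$\tilde z(a,\xi)+\tilde z(a+g,\xi)\pm2w_g(a,\xi)$$

are sums of terms $T_I^{-1}[L\pm L',L\pm L']$, so they belong to $K$. By HC.II and (4.4), their norms add up to at most $4r$. Their difference is $4w_g$, whence $\|w_g\|_{\bar z}\le r$. The supports of $w_g$ and $s$ have measure $O(1)$. Lemma 3.2 now shows that

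$$\text{all derivatives of order }2m+1\text{ of }u\mapsto\Gamma(u,u+g)\text{ are }O(r),\tag{4.9}$$

uniformly in $g$.

*Closeness to the diagonal.* Fix $h\in V$ and put $D_I(a,\xi)=L_I(a,\xi)-L_I(a+\theta h,\xi)$. Then

$$\Omega(u):=\Gamma(u,u)+\Gamma(u+\theta h,u+\theta h)-2\Gamma(u,u+\theta h)=\mathcal A\Big[\sum_IT_I^{-1}[D_I,D_I]\Big](u)\ge0.$$

Since $\theta|h|\le\sigma$, the function $D_I$ vanishes unless $|a-c_I|\le5\sigma/2$. For such $a$ and for $|u|\le\sigma$, the point $b=a+P\xi-u$ lies in the domain of integration in (4.5). By (4.5), (4.6) and (4.7),

$$\int_{|u|\le\sigma}\Omega(u)\,du\le C_1\sigma^{k+2m}\sum_I\iint\|D_I\|^2\,da\,d\xi=O(\eta\,\sigma^{k+2m}).\tag{4.10}$$

**4.5. Completion of the proof.** Fix $h\in V$ and consider

$$\varphi(v)=\sigma^{-2m}\,\Gamma(\sigma v,\sigma v+\theta h)-p(v),\qquad|v|\le1.$$

Recall that $\theta\le\sigma/q$. By (4.8), for $|u|\le\sigma$ both diagonal terms in $\Omega(u)$ equal $p(u)+O(\eta\sigma^{2m})$. Hence (4.10) gives $\|\varphi\|_{L^1}=O(\eta)$.

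By (4.9), the derivatives of $\varphi$ of order $2m+1$ are $O(r\sigma)=O(\eta)$. So the Taylor polynomial of $\varphi$ of degree $2m$ at the origin also has $L^1$ norm $O(\eta)$ on the cube $|v|\le1$. All norms on polynomials of degree at most $2m$ are equivalent, so its coefficients are $O(\eta)$.

The homogeneous Taylor term of degree $2m$ is unchanged by the rescaling used to define $\varphi$. Therefore the term of degree $2m$ in the expansion of $u\mapsto\Gamma(u,u+\theta h)$ at the origin differs from $p$ by a form with coefficients $O(\eta)$. Apply Taylor's formula once more, now at the scale $\theta$. By (4.9),

$$\theta^{-2m}\,\Gamma\big(\theta u,\theta(u+h)\big)=p(u)+q_h(u)+O(\eta)\qquad(|u|\le R),$$

where $q_h$ is a polynomial of degree less than $2m$. By (4.8), we also have

$$\theta^{-2m}\,\Gamma(\theta u,\theta u)=p(u)+O(\eta)\qquad(|u|\le R).$$

Corollary 3.4, applied to the kernel $\theta^{-2m}\Gamma(\theta u,\theta u')$, proves (4.2).

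It remains to choose the parameters. Fix $\kappa\in(0,1/3]$, depending only on $p$, so small that the conclusion of (4.2) fails when $\eta\le5\kappa$. Take

$$\delta=\kappa,\qquad q=\max\{2R\,\#V,\,1/\kappa\},\qquad\sigma=1/\lceil r/\kappa\rceil,\qquad J=\lceil\Lambda/\kappa\rceil.$$

The first four terms of $\eta$ are at most $\kappa$. If $\epsilon\le\kappa\theta_1^{2m}$, then $\epsilon\le\sigma^{2m}$ and $\eta\le5\kappa$, which contradicts (4.2). Hence

$$\epsilon>\kappa\,(\sigma q^{-J})^{2m},\qquad\text{that is,}\qquad\ln(1/\epsilon)=O(1+\ln r+\Lambda).$$

The two values of $\Lambda$ in Lemma 3.1 give the two assertions of Theorem 4.1. ∎

## 5. Lower bounds for formulations

The *slack function* of a nonempty convex set $Q$ is $(x,g)\mapsto g(x)$, where $x\in Q$ and $g$ is an affine function nonnegative on $Q$.

Let $\rho_{\rm h}(Q)$ be the least $r$ such that every finite submatrix of the slack function is a limit of matrices $(\langle z_i,s_j\rangle)$, with $z_i\in K$, $s_j\in K^*$ and $K$ homogeneous of rank at most $r$. The cone may change along the sequence. If no such $r$ exists, put $\rho_{\rm h}(Q)=\infty$. Define $\rho_{\rm s}(Q)$ in the same way with symmetric cones.

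Since $K$ and $K^*$ are convex and limits are allowed, it is enough to consider points whose closed convex hull is $\operatorname{cl}Q$. By Farkas' lemma, it is also enough to consider the constant 1 together with any family of inequalities that describes $\operatorname{cl}Q$.

**Lemma 5.1.** *Let $\rho$ be $\rho_{\rm h}$ or $\rho_{\rm s}$, and let cones be homogeneous or symmetric accordingly.*

(i) *A cone of rank $r$ has $\rho\le r+1$.*

(ii) *Both $\rho(Q_1\times Q_2)$ and $\rho(\operatorname{conv}(Q_1\cup Q_2))$ are at most $\rho(Q_1)+\rho(Q_2)$. The closed conic hull of $Q\times\{1\}$ has $\rho\le\rho(Q)+1$.*

(iii) *If $Q\neq\emptyset$ is given by (1.1), then $\rho(Q)\le\rho(\mathcal D)$.*

(iv) *A compact convex set $Q$ with $\rho(Q)<\infty$ is a Hausdorff limit of sets (1.1) in which $\mathcal D$ is a cone of rank at most $\rho(Q)+2$.*

*Proof.* (i), (ii): An affine function nonnegative on a conic set is a nonnegative linear function plus a nonnegative constant. One that is nonnegative on $Q_1\times Q_2$ is a sum of affine functions nonnegative on the factors. A sum of factored matrices factors through the product of the cones, and so does a matrix whose rows split into two factored groups.

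(iii): Let $\mathcal L$ be the image of $(x,v)\mapsto Ax+Bv+b$, and let $g\ge0$ on $Q$. As a function of $(x,v)$, $g$ is constant along the kernel of $(A,B)$. So $g(x)=\tilde g(Ax+Bv+b)$, with $\tilde g$ affine and nonnegative on $\mathcal D\cap\mathcal L$. Homogenize, and use the fact that the dual of an intersection of closed convex cones is the closure of the sum of their duals. It follows that on $\mathcal L$, $\tilde g$ is a limit of affine functions nonnegative on $\mathcal D$.

(iv): Choose finitely many points $x_i\in Q$ and valid inequalities $g_j\ge0$ whose polytopes approximate $Q$ from inside and outside. Factor $(g_j(x_i))$ with Euclidean error at most $t$ in each row. The set

$$\{x:\ \exists z\in K,\ \|(g_j(x)-\langle z,s_j\rangle)_j\|\le t\}$$

contains all $x_i$ and satisfies $g_j\ge-t$ for all $j$. It uses $K$ and one Lorentz cone. ∎

**Theorem 5.2.** *There is an absolute constant $c>0$ such that every convex set $Q$ within Hausdorff distance $\epsilon\in(0,1/2]$ of the body (1.2) satisfies*

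$$\rho_{\rm s}(Q)\ge c\,\epsilon^{-c},\qquad\rho_{\rm h}(Q)\ge c\sqrt{\ln(1/\epsilon)}.\tag{5.1}$$

*The same bounds hold for the barrier parameter of a symmetric, respectively homogeneous, cone $\mathcal D$ in any formulation (1.1) of $Q$.*

*Proof.* Take the Choi–Lam form [4]

$$p(u)=u_1^2u_2^2+u_2^2u_3^2+u_3^2u_1^2+u_4^4-4u_1u_2u_3u_4.$$

It is nonnegative and is not a sum of squares. Here $k=4$, $m=2$, $n=10$ and $X=[0,1]^{14}$.

For $y\in Y$, write $S(x,y)=g_y(\mu(x))$ with $g_y$ affine. The functions $g_y$ are nonnegative on $\mathcal B$ and have uniformly bounded coefficients. So $g_y+C\epsilon\ge0$ on $Q$ for an absolute constant $C$. At a point of $Q$ within $2\epsilon$ of $\mu(x)$, this function equals $S(x,y)+O(\epsilon)$.

Partition $X$ and $Y$ into finitely many boxes of diameter at most $\epsilon$, and select one point in each box. Factor the corresponding finite slack matrix of $Q$ within $\epsilon$. Extend the factors so that they are constant on the boxes. This gives (4.1) with error $O(\epsilon)$, and Theorem 4.1 proves (5.1) for small $\epsilon$. Decreasing $c$ covers the remaining values. The last assertion follows from Lemma 5.1(i), (iii) and HC.I, after decreasing $c$ again. ∎

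**Corollary 5.3.** *For $N\ge2$, let $\Pi_N=\operatorname{conv}\{\mu(x):x\in\{0,1,\dots,N\}^{14}\}\subset\mathbf R^{3059}$. This polytope has at most $(N+1)^{14}$ vertices. For an absolute constant $c>0$, every semidefinite formulation of $\Pi_N$ has matrix order at least $cN^c$, and every formulation over a homogeneous cone has rank at least $c\sqrt{\ln N}$.*

*Proof.* Divide each monomial of degree $j$ by $N^j$. The resulting polytope is within $O(1/N)$ of $\mathcal B$. ∎

**Corollary 5.4.** *Let $\mathcal S$ be the convex hull of the matrices $V\otimes V'$, where $V,V'$ are Hermitian rank-one projectors on $\mathbf C^{15}$. Theorem 5.2 holds with $\mathcal S$ in place of $\mathcal B$, for a possibly smaller $c>0$.*

*Proof.* For real $v=(v_0,a,\xi)$, the nonnegative quartic form $p(a+P\xi-v_0b)$ equals $g_y(vv^T\otimes vv^T)$, where $g_y$ is linear with bounded coefficients. The quantity

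$$\Psi=2-\operatorname{Tr}VV'-\operatorname{Tr}V^TV'=\tfrac12\|V-V'\|^2+\tfrac12\|V^T-V'\|^2$$

is an affine function of $V\otimes V'$.

A nearest rank-one projector $V_0$ to the real symmetric matrix $(V+V^T)/2$ can be chosen real. Both $V$ and $V'$ are within $O(\sqrt\Psi)$ of $V_0$. Hence $g_y(V\otimes V')\ge-O(\sqrt\Psi)$. It follows that, for a suitable absolute constant $C$,

$$g_y+\epsilon^{-1/2}\Psi+C\sqrt\epsilon\ge0$$

on every set $Q$ within $\epsilon$ of $\mathcal S$.

For $x\in X$, let $V_x$ be the projector onto $(1,x)$. Evaluate the last function at a point of $Q$ within $2\epsilon$ of $V_x\otimes V_x$, and multiply by $\|(1,x)\|^4$. The result is $S(x,y)+O(\sqrt\epsilon)$. Now argue as in Theorem 5.2. ∎

## 6. Applications and extensions

Three questions remain.

1. Do the other building blocks of [20] avoid the lower bounds?
2. Which bodies can be approximated with a bounded parameter?
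3. What do the lower bounds leave open?

**6.1. Other building blocks.** We use one family of homogeneous cones. Let $\mathcal P,\mathcal Q$ be Euclidean spaces. On $\mathcal P\oplus\mathbf R^N\oplus\mathcal Q$, consider the operators

$$L=\begin{pmatrix}\alpha I&0&0\\A&B&0\\C&D&\gamma I\end{pmatrix},\qquad\|L\|^2:=\alpha^2+\|A\|^2+\|B\|^2+\|C\|^2+\|D\|^2+\gamma^2.$$

Let $M$ be another such operator, with primed entries. Expanding the product shows that $\|ML\|^2$ is a linear function of

$$z(L)=\big(\alpha^2;\ \alpha A,\alpha C;\ AA^*+BB^*,\ CA^*+DB^*,\ \|C\|^2+\|D\|^2+\gamma^2\big).$$

The closure of the set of triples $(BB^*,DB^*,\|D\|^2+\gamma^2)$ is the dual of the Siegel cone $\operatorname{cl}\{(S,W,t):t>0,\ S\succeq W^*W/t\}$, which is the conic hull of the matrix domain of [20]. The closure of the set of all $z(L)$ is the Siegel cone over this dual, formed with the map $(A,C)\mapsto(AA^*,CA^*,\|C\|^2)$. This map is equivariant under left multiplication by invertible operators of the above form.

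By HC.I, every matrix $(\|M_jL_i\|^2)$ therefore factors through a homogeneous cone of rank $N+2$. In estimating $\rho_{\rm h}$, we may let $\mathcal P,\mathcal Q$ be separable Hilbert spaces and $A,C,D$ Hilbert–Schmidt operators, since finite-dimensional compressions converge. Below, $\alpha=1$ and unspecified entries are zero. The constant function 1 is obtained with $\alpha'=1$.

**Proposition 6.1.**

(i) *For every closed proper convex function $f$ on $\mathbf R$, the set $\{(X,t)\in\mathbf S^N\times\mathbf R:\operatorname{Tr}f(X)\le t\}$ has $\rho_{\rm h}\le N+2$.*

(ii) *The relative entropy cone $\operatorname{cl}\{(X,Y,t):X,Y\in\mathbf S^N,\ X,Y\succ0,\ \operatorname{Tr}X(\ln X-\ln Y)\le t\}$ has $\rho_{\rm h}\le2N+4$. For $N=1$, it has $\rho_{\rm s}\le6$.*

*Proof.* (i): We use the classical proof of Young's inequality by areas. After an affine change, $f(0)=0=\min f$. Let $\phi_x$ be the indicator of the interval between $0$ and $x$. Let $\chi(a,b)$ be the indicator of $\{ab>0,\ |b|<|f'(a)|\}$, with $|f'|=\infty$ outside $\operatorname{dom}f$. Let $\chi^*$ be the indicator of the rest of $\{ab>0\}$.

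For $x\in\operatorname{dom}f$ and $y\in\operatorname{dom}f^*$, the functions $\chi\phi_x(a)$ and $\chi^*\phi_y(b)$ are orthogonal in $L^2(\mathbf R^2)$. Their squared norms are $f(x)$ and $f^*(y)$. Their sum has inner product $\max\{xy,0\}$ with $\phi_y(b)\phi_x(a)$, whose squared norm is $|xy|$. Hence

$$f(x)+f^*(y)-xy=\iint\big(\chi\phi_x(a)+\chi^*\phi_y(b)-\phi_y(b)\phi_x(a)\big)^2\,da\,db.$$

Substitute symmetric matrices $X,Y$ for $x,y$ by functional calculus. Let $u_i,v_j$ be their orthonormal eigenvectors, and sum the scalar identities with weights $\langle u_i,v_j\rangle^2$. This gives

$$\operatorname{Tr}f(X)+\operatorname{Tr}f^*(Y)-\operatorname{Tr}XY=\iint\big\|\chi\phi_X(a)+\chi^*\phi_Y(b)-\phi_Y(b)\phi_X(a)\big\|^2\,da\,db.$$

Take $\mathcal P=\mathcal Q=L^2(\mathbf R;\mathbf R^N)$. Let $A,C,D',C'$ have the kernels $\phi_X(a)$, $\chi\phi_X(a)$, $-\phi_Y(b)$ and $\chi^*\phi_Y(b)$. Put $\gamma^2=t-\operatorname{Tr}f(X)$ and $\gamma'=1$. Then

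$$\|ML\|^2=t-\operatorname{Tr}XY+\operatorname{Tr}f^*(Y).$$

The nonnegativity of these affine functions describes the epigraph.

(ii): Let $\Omega_\lambda(Z)=\lambda XZ+(1-\lambda)ZY$ and $Z_\lambda=\Omega_\lambda^{-1}(X-Y)$. Taylor's formula for $x\ln x$, applied in the eigenbases of $X$ and $Y$, gives the known representation (cf. [17])

$$\operatorname{Tr}X(\ln X-\ln Y)=\operatorname{Tr}(X-Y)+\int_0^1(1-\lambda)\langle X-Y,Z_\lambda\rangle\,d\lambda.$$

Fix any continuous matrix function $W_\lambda$ and complete the square. The relative entropy becomes a linear function of $(X,Y)$, depending on $W$, plus

$$\int_0^1(1-\lambda)\Big(\lambda\|(Z_\lambda-W_\lambda)^TX^{1/2}\|^2+(1-\lambda)\|(Z_\lambda-W_\lambda)Y^{1/2}\|^2\Big)\,d\lambda.$$

The choice $W=Z$ makes the integral vanish. So these linear minorants, together with $X,Y\succeq0$, describe the cone.

Each of the two terms has the form $\|D+D'B\|^2$, with $\mathcal P=\{0\}$ and with $B=X^{1/2}$ or $B=Y^{1/2}$. Take $\gamma'=1$, and put the excess of $t$ over the relative entropy into one of the entries $\gamma^2$. The inequalities $v^TXv\ge0$ and $v^TYv\ge0$ come from $\|B'B\|^2$. Two cones of rank $N+2$ therefore suffice. For $N=1$, each is the product of a ray and a Lorentz cone. ∎

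**Corollary 6.2.** *Let a set (1.1) be within $\epsilon\in(0,1/2]$ of $\mathcal B$. Let $\mathcal D$ be a direct product of blocks, and let $\vartheta$ be the sum of their weights as specified below. There is an absolute constant $c>0$ such that:*

(a) *If the blocks are symmetric cones (weight: the rank) and three-dimensional relative entropy cones (weight 1), then $\vartheta\ge c\,\epsilon^{-c}$.*

(b) *If the blocks are homogeneous cones (weight: the rank), or sets from Proposition 6.1 and their closed conic hulls (weight $N$), then $\vartheta\ge c\sqrt{\ln(1/\epsilon)}$.*

*In particular, no such formulation represents $\mathcal B$ exactly.*

*Proof.* By Lemma 5.1 and Proposition 6.1, the relevant quantity $\rho$ is at most $7\vartheta$. Apply Theorem 5.2. ∎

The three-dimensional relative entropy cone is the exponential cone. Thus (a) covers all combinations of semidefinite, conic quadratic, geometric programming and entropy constraints. Part (b) also covers $p$-norms, the matrix domain of [20], and all separable convex constraints.

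**6.2. Smooth bodies.** Homogeneous cones of bounded rank approximate many sets that are not semialgebraic. The following is an analogue of the curvature criterion of [13].

**Proposition 6.3.** *Let $Q\subset\mathbf R^{d+1}$ be a convex body whose boundary is $C^\infty$ and has positive Gaussian curvature. Then $\rho_{\rm h}(Q)<\infty$.*

*Proof.* Fix a boundary point and a small $\delta>0$. After an affine change of coordinates and a parabolic magnification, the boundary near this point is the graph of $f(x)=\|x\|^2+h(x)$. We may assume that $h$ has $C^{d+3}$ norm at most $\delta^2$ on $\{\|x\|\le2\}$, and that

$$Q_0=\{(x,t):\|x\|\le1,\ f(x)\le t\le2\}\subset Q.$$

By compactness, $Q$ is the convex hull of finitely many such pieces. The constraints $\|x\|\le1$ and $t\le2$ factor through a Lorentz cone and a ray. By Lemma 5.1(ii), it remains to factor the tangent inequalities of $f$.

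The Sobolev space $\mathcal W=H^{d+2}(\mathbf R^d)$ has reproducing kernel $k_x=k_0(\cdot-x)$, where $k_0$ is even and of class $C^{d+3}$. For $\|y\|\le1$, the function

$$R_y(x)=h(x)-h(y)-h'(y)(x-y)-d\,\delta^2\|k_x-k_y\|^2_{\mathcal W}$$

vanishes at $y$ together with its gradient. It has $C^{d+3}$ norm $O(\delta^2)$ on $\{\|x\|\le2\}$.

Multiply the functions

$$x\mapsto(2\delta)^{-1}\int_0^1\partial_iR_y\big(y+\lambda(x-y)\big)\,d\lambda,\qquad i=1,\dots,d,$$

by a fixed smooth cutoff that equals 1 on the unit ball and is supported in $\{\|x\|<2\}$. This gives $\psi_y\in\mathcal W^d$ with $\psi_y(y)=0$, $\|\psi_y\|=O(\delta)\le1$, and $R_y(x)=2\delta(x-y)^T\psi_y(x)$ on the unit ball.

Take $N=1$, $\mathcal P=\mathbf R^d$ and $\mathcal Q=\mathcal W^d$, and define $C_xv=\delta(v_ik_x)_{i=1}^d$. Put

$$A=x^T,\qquad C=C_x,\qquad\gamma^2=t-f(x),$$

$$D'=\psi_y,\quad C'=-C_y-\psi_yy^T,\quad B'=\sqrt{1-\|\psi_y\|^2},\quad A'=-B'y^T,\quad\gamma'=1.$$

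Then

$$\|ML\|^2=\|x-y\|^2+d\,\delta^2\|k_x-k_y\|^2_{\mathcal W}+R_y(x)+t-f(x)=t-f(y)-f'(y)(x-y).\qquad∎$$

By Lemma 5.1(iv), such a body has arbitrarily accurate homogeneous formulations whose parameter depends on the body but not on the accuracy. Since $\rho_{\rm h}(\mathcal B)=\infty$, adding finitely many such bodies to the blocks of Corollary 6.2 still gives no exact formulation of $\mathcal B$.

**6.3. Scope of the lower bounds.** The results concern one formulation that serves all linear objectives. They bound the barrier parameter, and hence the size of the formulation. They do not bound the number of iterations that a particular algorithm actually performs. Nor do they exclude an explicit barrier and Legendre transform for $\mathcal B$ of a kind different from those treated here.

Corollary 3.4 is proved by compactness, so we have no numerical value for the exponent $c$. The ten extra variables $\xi$ are needed for Lemma 3.2, and we have not tried to minimize the dimension of $\mathcal B$. For symmetric cones, Theorem 5.2 is sharp up to the exponent. For homogeneous cones, we do not know whether the least rank grows as a power of $\ln(1/\epsilon)$ or faster.
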